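# Tight bounds between linear and submodular penalty for covering problems and facility location on trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Du, Xiu and Xu convert an LP-based $\alpha$-approximation for a covering problem into a $(1-e^{-1/\alpha})^{-1}$-approximation for the problem with submodular penalty. We determine how far this ratio can be lowered when the penalty has curvature at most $\kappa$, for problems whose relaxation can be scaled and whose linear penalty version has a Lagrangian multiplier preserving $\alpha$-approximation. For $0<\kappa<1$ the answer is

$$\rho(\alpha,\kappa)=\Big(1-\prod_{i\ge0}\min\{1,\lambda\kappa^{-i}\}\Big)^{-1},\qquad\text{where}\quad\sum_{i\ge0}(\kappa^i-\lambda)_+=\frac1\alpha .$$

It is $\alpha$ at $\kappa=0$ and $(1-e^{-1/\alpha})^{-1}$ at $\kappa=1$. First, we show that any constant ratio below $\rho(1,\kappa)$ requires exponentially many value queries, already for covering intervals by points. For all rational $\alpha$ and $\kappa$, a purpose-built variant has integrality gap $\rho(\alpha,\kappa)$ and admits no smaller constant ratio unless $NP=RP$. Second, we give a matching deterministic algorithm. It follows that $\rho(1,\kappa)$ is the value oracle threshold for facility location on trees with connection costs nondecreasing in the distance. For metric costs on a line or a tree and $\kappa\le1/2$, the threshold is exactly $4/(4-\kappa)$.

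**Keywords:** Approximation algorithm · Lower bound · Facility location problem · Submodular function · Curvature

**Mathematics Subject Classification** Primary 68W25; Secondary 68Q17, 90C27

## 1 Introduction

The *facility location problem* (FLP) asks for a set of open facilities that minimizes the sum of opening and connection costs. Its approximability in general metrics is now known. The lower bound $1.463\ldots$ of Guha and Khuller [9] is matched by algorithms that come from recent work on $k$-median [10, 19].

Less is known when clients may be rejected. In a problem with *submodular penalty*, rejecting a set $S$ of clients costs $P(S)$, where $P:2^{\mathcal D}\to\mathbb R_+$ is nondecreasing and submodular, $P(\emptyset)=0$, and $P$ is accessed through value queries. The penalty is *linear* if $P(S)=\sum_{j\in S}P(\{j\})$. The usual measure of the distance between these cases is due to Conforti and Cornuéjols [5]: $P$ has *curvature at most* $\kappa$ if

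$$P(\mathcal D)-P(\mathcal D\setminus\{j\})\ge(1-\kappa)P(\{j\})\qquad\forall j\in\mathcal D .$$

Linear penalties have $\kappa=0$, and $\kappa=1$ is no restriction.

The FLP with linear penalty (FLPLP) was introduced by Charikar et al. [3], and the FLP with submodular penalty (FLPSP) by Hayrapetyan et al. [11]. For metric costs, Li et al. [17] obtained the ratios 1.5148 and 2, respectively, and the former was later lowered to 1.488 [2].

For general covering problems, Li et al. [17] extended a framework of Geunes et al. [7]. They reject the clients that a relaxation serves to less than a random threshold, and serve the others by an LP-based $\alpha$-approximation. The resulting ratio is $(1-e^{-1/\alpha})^{-1}$. Some loss against the relaxation is unavoidable, since the prize-collecting Steiner forest LP, for which $\alpha=2$, has gap at least $9/4$ [15]. On the other hand, that problem has a 2-approximation even with submodular penalty [1].

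For bounded curvature, the standard tool is to replace $P$ by a linear function, which loses a factor $1/(1-\kappa)$ on the penalty. Iyer et al. [12] and Sviridenko et al. [20] showed that this loss is essentially optimal for minimization under a cardinality constraint.

Thus one bound ignores the curvature, and the other ignores the possibility of buying more service. We find the exact bound when both are used. For $0<\kappa<1$ and $0<\lambda\le1$, let

$$W(\lambda)=\sum_{i\ge0}(\kappa^i-\lambda)_+,\qquad \Pi(\lambda)=\prod_{i\ge0}\min\{1,\lambda\kappa^{-i}\}. \tag{1.1}$$

Each has finitely many nontrivial terms. The function $W$ decreases continuously and strictly from $1/(1-\kappa)$ to $0$. For $\alpha\ge1$ we define

$$a(\alpha,\kappa)=\Pi\big(W^{-1}(1/\alpha)\big),\quad a(\alpha,0)=1-\frac1\alpha,\quad a(\alpha,1)=e^{-1/\alpha},\qquad \rho(\alpha,\kappa)=\frac1{1-a(\alpha,\kappa)} .$$

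For example, $\rho(\alpha,\kappa)=\alpha$ for $\kappa\le1-1/\alpha$, and

$$\rho(1,\kappa)=\frac4{4-\kappa}\ \ \text{for }\kappa\le\tfrac12,\qquad \rho(1,\kappa)=\frac{27}{27-(1+\kappa)^3}\ \ \text{for }\tfrac12\le\kappa\le\tfrac{1+\sqrt{13}}6 .$$

| $\kappa$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\min\{\frac1{1-\kappa},\frac e{e-1}\}$ | 1 | 1.333 | 1.582 | 1.582 | 1.582 | 1.582 |
| $\rho(1,\kappa)$ | 1 | 1.067 | 1.143 | 1.248 | 1.353 | 1.582 |
| $\rho(2,\kappa)$ | 2 | 2 | 2 | 2.087 | 2.214 | 2.541 |

Our contributions are the following.

(i) For covering intervals by points, which is polynomially solvable with linear penalty, every constant ratio below $\rho(1,\kappa)$ requires exponentially many queries. For rational $\alpha$ and $\kappa$, an artificial variant satisfying Assumption 2.6 below has no constant ratio below $\rho(\alpha,\kappa)$ unless $NP=RP$. At $\kappa=1$ this is the ratio of [17].

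(ii) Under Assumption 2.6 we give a deterministic $\rho(\alpha,\kappa)$-approximation algorithm. Its ratio is smaller than that of [17] for every $\kappa<1$. The assumption asks for more than [17] does, namely a Lagrangian multiplier preserving algorithm for linear penalty. Without this, small curvature need not reduce the integrality gap.

(iii) For the FLPSP on trees with connection costs nondecreasing in the distance, the best ratio attainable with polynomially many queries is $\rho(1,\kappa)$. For metric costs on a line or a tree it is $4/(4-\kappa)$ when $\kappa\le1/2$.

We do not determine the threshold of the FLPSP in general metrics, or in tree metrics when $\kappa>1/2$.

Our lower bound hides a good solution in a truncated rank function, following Goemans et al. [8] and Svitkina and Fleischer [21]. It controls the curvature by adding a linear function, following [12]. The new part is a ladder of client types in which the marginal penalty of each type drops exactly where the next type starts to be rejected. Our algorithm combines the thresholds of [7, 17] with a linear upper bound on $P$ of the kind used in [13, 18]. The new part there is a scaling rule that deliberately fails to serve all clients above the threshold, and pays for this with the clients that it serves below the threshold.

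Section 2 proves the lower bound, first for intervals and then for the general model. Section 3 presents the matching algorithm, and Section 4 treats the FLPSP on trees.

Throughout, $n_c=|\mathcal D|$, $t_+=\max\{t,0\}$, $0^0=1$, and $\pi(S)=\sum_{j\in S}\pi_j$ for a vector $\pi$. Ratios of randomized algorithms refer to the expected cost.

## 2 Lower bound for problems with submodular penalty

We begin with a concrete problem and then carry the bound over to the general model.

### 2.1 A lower bound for interval covering

In *interval covering* we are given points on a line, and every client is a nonempty interval of points. A solution $(X,S)$ opens a set $X$ of points and rejects a set $S$ that contains all clients missed by $X$. Its cost is $|X|+P(S)$.

The parameters of the hard instances come from the following description of $a(\alpha,\kappa)$.

**Lemma 2.1** *For $\alpha\ge1$ and $\kappa\in[0,1]$,*

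$$a(\alpha,\kappa)=\sup\Big\{u_1\cdots u_k\Big(1-\frac1\alpha+\sum_{i=1}^k\kappa^i(1-u_i)\Big):\ k\ge0,\ u\in(0,1)^k\Big\}. \tag{2.1}$$

*Moreover, $a(\alpha,\kappa)<e^{-1/\alpha}$ for $\kappa<1$.*

**Proof:** The case $\kappa=0$ is immediate. Otherwise, let $u_0\ge0$ denote the expression in the large parentheses, and put $u_i=1$ for $i>k$. The quantity in (2.1) is then $\prod_{i\ge0}u_i$, and

$$\sum_{i\ge0}\kappa^i(1-u_i)=1/\alpha. \tag{2.2}$$

If $\kappa=1$, the inequality $u_i\le e^{u_i-1}$ bounds the product by $e^{-1/\alpha}$. The choice $u_i=1-1/(\alpha(k+1))$ for $0\le i\le k$ approaches this value as $k\to\infty$.

Let $0<\kappa<1$, $\lambda=W^{-1}(1/\alpha)$, and $u_i^*=\min\{1,\lambda\kappa^{-i}\}$. This sequence satisfies (2.2) and has product $\Pi(\lambda)$, so the supremum is at least $a(\alpha,\kappa)$. For any other sequence with $u_0>0$,

$$\ln u_i-\ln u_i^*\le\frac{u_i-u_i^*}{u_i^*}\le\frac{\kappa^i}{\lambda}(u_i-u_i^*).$$

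The second step is an equality if $\kappa^i\ge\lambda$. Otherwise it holds because $u_i\le1=u_i^*$. By (2.2) the right-hand sides sum to zero, which proves (2.1). Finally, $u_0^*<1$ gives $\prod_iu_i^*<\exp(-\sum_i(1-u_i^*))\le e^{-1/\alpha}$. □

Fix rationals $u_1,\dots,u_k\in(0,1)$ and a positive integer $L$. From now on put

$$v_i=u_i\cdots u_k,\quad x_i=1/v_i\quad(1\le i\le k+1),\qquad u_{k+1}=x_{k+2}=0,\qquad \Delta=\sum_{i=1}^k\kappa^i(1-u_i).$$

Thus $v_{k+1}=1$, and $x_{i+1}=u_ix_i$ for $1\le i\le k+1$. Fix a positive integer $m$ such that all $mu_i$ and $mv_i$ are integers. Only the parameter $N$ below will grow.

**Construction 2.2**

STEP 1. Place $N$ disjoint blocks of $(L+1)m$ consecutive points on the line.

STEP 2. For every block, every $i\in\{1,\dots,k+1\}$ and every $t\in\{1,\dots,Lm\}$, create a client of *type* $i$. It is the interval of $mv_i$ points that starts at the $t$-th point of the block. Let $\mathcal D_i$ be the set of the $n:=NLm$ clients of type $i$, and write $S_i=S\cap\mathcal D_i$.

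STEP 3. Choose $\theta\in\{1,\dots,m\}^N$ uniformly at random. Let $X_\theta$ contain, from each block $b$, the points whose position in the block is congruent to $\theta_b$ modulo $m$. Let $R_\theta$ be the set of clients missed by $X_\theta$.

STEP 4. Define

$$Q_i(S)=\min\{|S_i|,\ (1-u_i)n\},\qquad Q_i^\theta(S)=\min\{Q_i(S),\ |S_i\setminus R_\theta|+h_i\},$$

where $h_i=(1-v_i+1/L)(1-u_i)n$. Let

$$P^0(S)=\frac1m\sum_{i=1}^{k+1}\kappa^{i-1}x_i\big((1-\kappa)|S_i|+\kappa Q_i(S)\big),$$

and define $P^\theta$ in the same way with $Q_i^\theta$ in place of $Q_i$.

For every $\theta$ we have $|X_\theta|=N(L+1)$ and $|R_\theta\cap\mathcal D_i|=(1-v_i)n$. A fixed client of type $i$ belongs to $R_\theta$ with probability $1-v_i$.

**Lemma 2.3**

(1) *$P^0$ and $P^\theta$ are nondecreasing and submodular, and have curvature at most $\kappa$.*

(2) *Every solution satisfies $|X|+P^0(S)\ge NLx_1$.*

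(3) *$P^\theta(R_\theta)\le NL\,(x_1-1-\Delta+x_1/L)$ for every $\theta$.*

**Proof:** (1) We can write

$$Q_i^\theta(S)=\min\big\{(1-u_i)n,\ |S_i\setminus R_\theta|+\min\{|S_i\cap R_\theta|,h_i\}\big\}.$$

Sums and truncations of nondecreasing submodular functions are nondecreasing and submodular. All marginal values of $Q_i$ and $Q_i^\theta$ lie in $[0,1]$. Hence every marginal penalty of a client of type $i$ lies between $(1-\kappa)\kappa^{i-1}x_i/m$ and $\kappa^{i-1}x_i/m$.

(2) Let $s=|X|/(NL)$ and $e_i=(x_i-s)_+$. A point lies in at most $mv_i$ intervals of type $i$, so $|S_i|\ge n(1-v_is)_+=nv_ie_i$. Therefore

$$\frac{x_i|S_i|}{m}\ge NL\,e_i,\qquad \frac{x_iQ_i(S)}m\ge NL\min\{e_i,\ x_i-x_{i+1}\}=NL\,(e_i-e_{i+1}).$$

Since $e_{k+2}=0$, the sum over the types telescopes:

$$\frac{|X|+P^0(S)}{NL}\ge s+\sum_{i=1}^{k+1}\kappa^{i-1}(e_i-\kappa e_{i+1})=s+e_1\ge x_1 .$$

(3) Using $Q_i^\theta(R_\theta)\le h_i$, we get

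$$\frac{P^\theta(R_\theta)}{NL}\le\sum_{i=1}^{k+1}\kappa^{i-1}(x_i-1)(1-\kappa u_i)+\frac1L\sum_{i=1}^{k+1}\kappa^i(x_i-x_{i+1}).$$

The last term is at most $x_1/L$. The first sum is

$$\sum_{i=1}^{k+1}\kappa^{i-1}(x_i-\kappa x_{i+1})-\sum_{i=1}^{k+1}\kappa^{i-1}(1-\kappa u_i)=x_1-1-\Delta. \tag{2.3}$$

□

Let $c=\min_i(1-u_i)^2/L^2>0$.

**Lemma 2.4** *For every fixed $S\subseteq\mathcal D$, we have $\Pr[P^\theta(S)\ne P^0(S)]\le(k+1)e^{-2cN}$.*

**Proof:** Fix a type $i$ and a subset $S'\subseteq S_i$ with $|S'|=Q_i(S)$. If $|S'\cap R_\theta|\le h_i$, then $|S_i\setminus R_\theta|+h_i\ge|S'|$, and so $Q_i^\theta(S)=Q_i(S)$.

The variable $|S'\cap R_\theta|$ is a sum of $N$ independent variables with values in $[0,Lm]$, one for each block. Its mean is at most $(1-v_i)(1-u_i)n=h_i-(1-u_i)Nm$. By Hoeffding's inequality, it exceeds $h_i$ with probability at most $\exp(-2(1-u_i)^2N/L^2)$. A union bound over the types completes the proof. □

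**Theorem 2.5** *Let $\alpha\ge1$, $\kappa\in[0,1]$ and $\epsilon\in(0,1)$. The parameters $u,L,m$ can be chosen so that the following hold for all $N$.*

(1) *$NLx_1\ge(\rho(\alpha,\kappa)-\epsilon)\big(|X_\theta|/\alpha+P^\theta(R_\theta)\big)$ for every $\theta$.*

(2) *If a randomized algorithm is given the intervals and makes at most $e^{cN}$ queries to $P^\theta$, then its output satisfies $|X|+P^\theta(S)\ge NLx_1$ with probability at least $1-2(k+1)e^{-cN}$.*

*In particular, a $(\rho(1,\kappa)-\epsilon)$-approximation for interval covering with penalty of curvature at most $\kappa$ needs $2^{\Omega(n_c)}$ queries, whatever its running time.*

**Proof:** By Lemma 2.3(3), the ratio of $NLx_1$ to $|X_\theta|/\alpha+P^\theta(R_\theta)$ is at least

$$\frac{x_1}{(1+1/L)/\alpha+x_1-1-\Delta+x_1/L}\ \xrightarrow{\ L\to\infty\ }\ \frac1{1-u_1\cdots u_k\,(1-1/\alpha+\Delta)}. \tag{2.4}$$

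By Lemma 2.1 and continuity, a rational $u$ brings the limit arbitrarily close to $\rho(\alpha,\kappa)$. This proves (1).

For (2), fix the random bits of the algorithm and run it with the oracle $P^0$, stopping it if it exceeds the query bound. The queried sets and the rejected set of this run do not depend on $\theta$, and there are at most $2e^{cN}$ of them. By Lemma 2.4, $P^\theta$ agrees with $P^0$ on all of them with the stated probability. In that event the run with $P^\theta$ is identical, and Lemma 2.3(2) applies to its output.

The last assertion follows by taking $\alpha=1$, using $\epsilon/2$ in place of $\epsilon$, and averaging over $\theta$, since $n_c=\Theta(N)$. □

### 2.2 Lower bound for the general framework

As in [17], a covering problem assigns to each $w\in\{0,1\}^{\mathcal D}$ the minimum cost $\varphi(w)$ of serving the clients with $w_j=1$. The goal is to minimize $\varphi(w)+P(\{j:w_j=0\})$. Let

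$$P'(z)=\int_0^1P(\{j:z_j>t\})\,dt$$

be the Lovász extension of $P$. We use the relaxation in its convex form [4].

**Assumption 2.6** *There is a function $\bar\varphi:[0,1]^{\mathcal D}\to\mathbb R_+$ with the following properties.*

1) *$\bar\varphi\le\varphi$ on $\{0,1\}^{\mathcal D}$, and the following relaxation can be solved in polynomial time:*

$$\min\{\bar\varphi(w)+P'(\mathbf 1-w):\ w\in[0,1]^{\mathcal D}\}. \tag{2.5}$$

2) *$\bar\varphi(\min\{\mathbf 1,sw\})\le s\,\bar\varphi(w)$ for all $w$ and all $s\ge1$, where the minimum is coordinatewise.*

3) *Given $\pi\in\mathbb R_+^{\mathcal D}$, one can find in polynomial time a solution whose service cost $C$ and rejected set $S$ satisfy*

$$C+\pi(S)\le\alpha\,\bar\varphi(w)+\sum_{j\in\mathcal D}\pi_j(1-w_j)\qquad\forall w\in[0,1]^{\mathcal D}.$$

After rescaling $\pi$, part 3) is the usual *Lagrangian multiplier preserving* property [16], measured against the relaxation.

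Interval covering satisfies the assumption with $\alpha=1$ and

$$\bar\varphi_0(w)=\min\Big\{\sum_iy_i:\ y(I_j)\ge w_j\ \ \forall j\in\mathcal D,\ \ y\ge0\Big\},$$

where $I_j$ is the interval of client $j$. Part 1) follows from the ellipsoid method, and part 2) from scaling $y$. Part 3) holds because the system $y(I_j)+z_j\ge1$ is totally unimodular.

**Theorem 2.7** *For every rational $\alpha\ge1$ there is a covering problem that satisfies Assumption 2.6, as well as the assumptions of [17], and has the following properties. For every rational $\kappa\in[0,1]$ and every $\epsilon\in(0,1)$, with penalties of curvature at most $\kappa$:*

(1) *the integrality gap of (2.5) is at least $\rho(\alpha,\kappa)$;*

(2) *there is no randomized polynomial-time $(\rho(\alpha,\kappa)-\epsilon)$-approximation unless $NP=RP$.*

**Proof:** An instance consists of an interval covering instance and a Boolean formula $\psi$. A solution also specifies a truth assignment. Its service cost is $|X|/\alpha$ if the assignment satisfies $\psi$, and $|X|$ otherwise.

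Take $\bar\varphi=\bar\varphi_0/\alpha$. Parts 1) and 2) of Assumption 2.6 are inherited. Solving the interval problem exactly and ignoring $\psi$ gives part 3). It also serves any prescribed binary $w$ at cost at most $\alpha\bar\varphi(w)$. Since $\bar\varphi$ is monotone and homogeneous, Assumptions 2.5 and 2.7 of [17] hold as well.

(1) Use Construction 2.2 with $N=1$, the penalty $P^0$, and an unsatisfiable $\psi$. Every solution costs at least $Lx_1$. Put $y=1/m$ on every point and $w_j=v_i$ for $j\in\mathcal D_i$. Then $\bar\varphi(w)\le(L+1)/\alpha$. The penalty is a sum over the types, and $w$ is constant on each type. So by (2.3), the Lovász extension at $\mathbf 1-w$ equals

$$\sum_i(1-v_i)P^0(\mathcal D_i)=L(x_1-1-\Delta).$$

The gap is therefore at least the left-hand side of (2.4), whose supremum is $\rho:=\rho(\alpha,\kappa)$.

(2) Suppose such an algorithm exists. Given $\psi$, apply Theorem 2.5 with $\epsilon/2$, and let $N$ be the length of $\psi$ plus a sufficiently large constant. Sample $\theta$ and run the algorithm, answering its queries by $P^\theta$. This takes polynomial time. Accept if the returned assignment satisfies $\psi$.

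Assume that $\psi$ is satisfiable. By Theorem 2.5(1), the optimum is at most $NLx_1/(\rho-\epsilon/2)$. By Markov's inequality, the output costs less than $NLx_1$ with probability at least $1-(\rho-\epsilon)/(\rho-\epsilon/2)$, a positive constant. By Theorem 2.5(2), the probability that it does so without a satisfying assignment is exponentially small in $N$. Hence we accept with constant probability. An unsatisfiable formula is never accepted, so $NP=RP$. □

We remark that under the assumptions of [17] alone, the integrality gap can approach $\rho(\alpha,1)$ even for linear penalty. Take clients $1,\dots,k+1$ with penalties $x_i-x_{i+1}$, and let $\varphi(w)=\max_ix_iw_i$ and $\bar\varphi=\varphi/\alpha$. Every solution costs at least $x_1$, whereas $w_i=v_i$ has value $1/\alpha+x_1-1-\sum_{i\le k}(1-u_i)$. The claim follows from Lemma 2.1 at $\kappa=1$. This is the reason for part 3) of Assumption 2.6.

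## 3 Matching $\rho(\alpha,\kappa)$-approximation algorithm

The framework of [17] rejects a level set of the fractional solution and serves all other clients. Here the level set is used only to set the prices of a problem with linear penalty. Let

$$p_j=P(\{j\}),\qquad q_j=P(\mathcal D)-P(\mathcal D\setminus\{j\})\ge(1-\kappa)p_j .$$

**Algorithm 3.1**

STEP 1. Compute an optimal solution $w^*$ of (2.5).

STEP 2. Form the sets $T_\tau=\{j:w_j^*<\tau\}$ for $\tau\in(0,1]$. At most $n_c+1$ of them are distinct.

STEP 3. For each such set $T$, run the algorithm of Assumption 2.6, part 3), with $\pi_j=q_j$ for $j\in T$ and $\pi_j=p_j$ for $j\notin T$.

STEP 4. Return the solution of least total cost under $P$.

The algorithm does not need to know $\kappa$. Let $\mathrm{ALG}$ be the cost of its output.

**Lemma 3.2** *For every $\tau\in(0,1]$ and every $s\ge1$,*

$$\mathrm{ALG}\le\alpha s\,\bar\varphi(w^*)+P(T_\tau)+\sum_{j\notin T_\tau}p_j(1-sw_j^*)_+-(1-\kappa)\sum_{j\in T_\tau}p_j\min\{1,sw_j^*\}.$$

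**Proof:** Let $C$ and $S$ be the service cost and the rejected set obtained for $T=T_\tau$. Submodularity gives

$$P(S)\le P(S\cap T)+p(S\setminus T),\qquad P(S\cap T)\le P(T)-q(T\setminus S).$$

Together these yield $P(S)\le P(T)-q(T)+\pi(S)$. Apply part 3) of Assumption 2.6 at $w=\min\{\mathbf 1,sw^*\}$, followed by part 2). This gives

$$C+P(S)\le\alpha s\,\bar\varphi(w^*)+P(T)-q(T)+\sum_{j\in\mathcal D}\pi_j(1-sw_j^*)_+ .$$

A client $j\in T$ contributes $-q_j\min\{1,sw_j^*\}$ to the last two terms, and $q_j\ge(1-\kappa)p_j$. □

The choice $s=1/\tau$ removes the first sum in Lemma 3.2 and recovers the analysis of [17]. The next lemma gives a cheaper choice, for which the two sums cancel on average for every client separately.

**Lemma 3.3** *Let $a=a(\alpha,\kappa)$. There is a nonincreasing function $s:(0,1]\to[1,\infty)$ such that $\int_a^1s(\tau)\,d\tau=1/\alpha$ and, for every $v\in(0,1]$,*

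$$\int_0^v\big(1-v\,s(\tau)\big)_+\,d\tau=(1-\kappa)\int_v^1\min\{1,v\,s(\tau)\}\,d\tau. \tag{3.1}$$

**Proof:** Take $s=1$ if $\kappa=0$, and $s(\tau)=1/\tau$ if $\kappa=1$. Now let $0<\kappa<1$. The function $\Pi$ is a continuous increasing bijection of $(0,1]$, so we may define

$$s(\Pi(\lambda))=\frac{\lambda}{\Pi(\lambda)}=\prod_{i\ge1}\max\{1,\kappa^i/\lambda\}.$$

This function is nonincreasing and at least 1.

For $\kappa^{k+1}<\lambda<\kappa^k$, we have $\lambda\Pi'(\lambda)/\Pi(\lambda)=k+1=-W'(\lambda)$. Since $W(1)=0$, substitution gives

$$\int_{\Pi(\lambda)}^1s(\tau)\,d\tau=W(\lambda)\qquad(0<\lambda\le1). \tag{3.2}$$

Taking $\lambda=W^{-1}(1/\alpha)$ proves the first assertion.

Shifting the index in (1.1) gives

$$\Pi(\kappa\lambda)=\kappa\lambda\,\Pi(\lambda),\qquad W(\kappa\lambda)=1-\kappa\lambda+\kappa W(\lambda).$$

Write $v=\Pi(\lambda)$. The first identity shows that $s(\kappa\lambda v)=1/v$. Hence $v\,s(\tau)\ge1$ for $\tau\le\kappa\lambda v$, and $v\,s(\tau)\le1$ for $\tau\ge\kappa\lambda v$. By (3.2), the right-hand side of (3.1) is $(1-\kappa)vW(\lambda)$. The left-hand side is

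$$\int_{\kappa\lambda v}^v\big(1-v\,s(\tau)\big)\,d\tau=v\big(1-\kappa\lambda-W(\kappa\lambda)+W(\lambda)\big)=(1-\kappa)vW(\lambda),$$

by the second identity. □

**Theorem 3.4** *Under Assumption 2.6, if $P$ has curvature at most $\kappa$, then $\mathrm{ALG}$ is at most $\rho(\alpha,\kappa)$ times the optimum of (2.5). In particular, Algorithm 3.1 is a $\rho(\alpha,\kappa)$-approximation algorithm.*

**Proof:** Apply Lemma 3.2 with $s=s(\tau)$ and integrate over $\tau\in(a,1]$. Consider the terms of the two sums that belong to a client $j$, and let $v=w_j^*$.

Case 1. $v\le a$. Then $j\in T_\tau$ throughout, so its contribution is nonpositive.

Case 2. $v>a$. Its contribution is

$$p_j\left(\int_a^v(1-v\,s(\tau))_+\,d\tau-(1-\kappa)\int_v^1\min\{1,v\,s(\tau)\}\,d\tau\right),$$

which is nonpositive by (3.1).

Since $\int_0^1P(T_\tau)\,d\tau=P'(\mathbf 1-w^*)$, we conclude that

$$(1-a)\,\mathrm{ALG}\le\alpha\,\bar\varphi(w^*)\int_a^1s(\tau)\,d\tau+\int_a^1P(T_\tau)\,d\tau\le\bar\varphi(w^*)+P'(\mathbf 1-w^*).$$

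□

## 4 Tight ratios for the FLPSP on trees

Let the facilities $\mathcal F$ and the clients $\mathcal D$ lie in a tree with distance function $d$. Opening facility $i$ costs $f_i\ge0$. Connecting client $j$ to it costs $c_{ij}=g_j(d(i,j))$, where $g_j$ is nondecreasing with values in $[0,\infty]$. Every client is assumed to have some finite connection cost. The *metric* case is $c_{ij}=d(i,j)$. We take

$$\bar\varphi(w)=\min\Big\{\sum_if_iy_i+\sum_{i,j}c_{ij}x_{ij}:\ \ \sum_ix_{ij}\ge w_j\ \ \forall j,\quad 0\le x_{ij}\le y_i\ \ \forall i,j\Big\}, \tag{4.1}$$

with $x_{ij}=0$ whenever $c_{ij}=\infty$.

We need two classical facts. The incidence matrix of a family of balls against a set of points in a tree is balanced [22]. For a balanced matrix $A$, the polyhedron $\{(y,\xi)\ge0:Ay+\xi\ge\mathbf 1\}$ is integral [6]. The next proof follows Kolen's treatment of the FLP on trees [14].

**Lemma 4.1** *The FLPSP on trees satisfies Assumption 2.6 with $\alpha=1$.*

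**Proof:** Parts 1) and 2) hold as for interval covering. For part 3), let $B_j(t)=\{i:c_{ij}\le t\}$. This set is empty or consists of the facilities in a ball around $j$. If the set $X$ is open, the best choice for client $j$ under the linear penalty $\pi$ costs

$$\int_0^{\pi_j}\mathbb 1[X\cap B_j(t)=\emptyset]\,dt .$$

There are polynomially many distinct sets $B_j(t)$. By the two facts above, the function

$$\sum_if_iy_i+\sum_j\int_0^{\pi_j}\big(1-y(B_j(t))\big)_+\,dt \tag{4.2}$$

has a binary minimizer over $y\ge0$, which can be found in polynomial time. Its value is the cost $C+\pi(S)$ of the corresponding solution.

For any $w$ and any $(x,y)$ feasible for (4.1),

$$\big(1-y(B_j(t))\big)_+\le1-w_j+\sum_{i:\,c_{ij}>t}x_{ij}.$$

The integral of the right-hand side over $[0,\pi_j]$ is at most $\pi_j(1-w_j)+\sum_ic_{ij}x_{ij}$. So the minimum of (4.2) is at most $\bar\varphi(w)+\sum_j\pi_j(1-w_j)$. □

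**Theorem 4.2** *Let $\kappa\in[0,1]$ and $\epsilon\in(0,1)$. The FLPSP on trees, with connection costs nondecreasing in the distance and penalty of curvature at most $\kappa$, has a deterministic polynomial-time $\rho(1,\kappa)$-approximation. Every randomized $(\rho(1,\kappa)-\epsilon)$-approximation needs $2^{\Omega(n_c)}$ queries, even on a path.*

**Proof:** The upper bound follows from Lemma 4.1 and Theorem 3.4. For the lower bound, represent each interval by a client at its midpoint. Let $g_j$ be zero up to half the length of the interval and infinite beyond it. Then Theorem 2.5 applies. □

These hard instances are not metric. For $\kappa\le1/2$, however, the supremum in (2.1) at $\alpha=1$ is attained by $k=1$ and $u_1=1/2$, and this case has a metric realization.

**Theorem 4.3** *Let $\kappa\in[0,1]$ and $\epsilon\in(0,1)$. For the metric FLPSP on the line, with unit opening costs and penalty of curvature at most $\kappa$, every randomized $(4/(4-\kappa)-\epsilon)$-approximation needs $2^{\Omega(n_c)}$ queries. If $\kappa\le1/2$, Algorithm 3.1 attains the ratio $4/(4-\kappa)$ on all tree metrics.*

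**Proof:** The upper bound is contained in Theorem 4.2. For the lower bound, fix a large integer $M$. For $b=1,\dots,N$, place a pair of facilities at $3b$ and $3b+1/M$. The set $\mathcal D_1$ has $M$ clients at each facility, and $\mathcal D_2$ has one further client at each point $3b$.

Let $\theta$ choose one facility from each pair, independently and uniformly. Let $R_\theta$ consist of the $NM$ clients of $\mathcal D_1$ at the facilities not chosen. Define

$$P^0(S)=\frac{(1-\kappa)|S_1|+\kappa\min\{|S_1|,NM\}}{M}+\kappa|S_2|.$$

Obtain $P^\theta$ by inserting $|S_1\setminus R_\theta|+NM/2+N$ as a third term of the minimum. As in Lemma 2.3(1), both functions are nondecreasing and submodular with curvature at most $\kappa$.

Open the chosen facilities and reject $R_\theta$. Only the clients of $\mathcal D_2$ pay for connection, at most $1/M$ each. Under $P^\theta$, the total cost is at most

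$$N+\frac NM+(1-\kappa)N+\kappa\Big(\frac N2+\frac NM\Big)\le N\Big(2-\frac\kappa2+\frac2M\Big).$$

Under $P^0$, rejecting one more client costs at most $1/M$ in $\mathcal D_1$ and at most $1$ in $\mathcal D_2$. So some optimal solution serves clients of $\mathcal D_1$ only at their own location, and clients of $\mathcal D_2$ only within their own pair. If it opens $sN$ facilities, then $|S_1|\ge NM(2-s)_+$ and $|S_2|\ge N(1-s)_+$. Its cost divided by $N$ is at least

$$s+(1-\kappa)(2-s)_++\kappa\min\{(2-s)_+,1\}+\kappa(1-s)_+=s+(2-s)_+\ge2 .$$

Finally, for a fixed $S'\subseteq\mathcal D_1$ with $|S'|\le NM$, the variable $|S'\cap R_\theta|$ is a sum of $N$ independent variables in $[0,M]$ and has mean at most $NM/2$. It exceeds $NM/2+N$ with probability at most $e^{-2N/M^2}$. As in Lemma 2.4, this also bounds $\Pr[P^\theta(S)\ne P^0(S)]$ for each fixed $S$.

As in Theorem 2.5(2), an algorithm making at most $e^{N/M^2}$ queries therefore pays at least $2N$ with probability $1-o(1)$. Its ratio is at least $(2-o(1))/(2-\kappa/2+2/M)$, which exceeds $4/(4-\kappa)-\epsilon$ for large $M$ and $N$. □
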